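# Cross-Validatory Assessment Beyond Quadratic Forms and Zero Kurtosis

Claude

*Autonomous unpublished manuscript*

The conditional prediction error of a regression model with $p$ coefficients is to be estimated from $n$ validation residuals. Every estimator that is unbiased under independent homoscedastic errors is admitted, whether quadratic or not. The least variance is found at each error law having four moments and more than two support points. For zero skewness and nonnegative kurtosis, an explicit one-parameter family of quadratic forms is shown to be a complete class for worst-case excess variance. For zero skewness, kurtosis in a known compact range, and bounded eighth moment, an exactly unbiased estimator matches the form tuned to the true kurtosis within a factor $1+O(1/n)$, provided $p/n$ stays bounded away from $1/2$ from below. The constant $1/2$ cannot be increased.

KEY WORDS: Complete class; Data splitting; Kurtosis; Minimax estimation; Prediction; Unbiased estimation.

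## 1. INTRODUCTION

A model chosen after inspection of the data is commonly judged on observations that were held back. Picard and Cook (1984) asked how the resulting residuals should be combined. Assuming zero skewness, they found the best unbiased quadratic form in two cases: when the kurtosis is zero, and when the region of predictive interest matches the validation design. Outside these cases the best form involves unknown parameters. Their theorems make no comparison with estimators that are not quadratic.

This article treats every full-rank validation design and every region of interest. The competitors are all statistics that remain unbiased under independent errors with a common variance. Section 2 describes the problem and earlier work. Section 3 gives the exact variance bound at each parameter point and, for zero skewness and nonnegative kurtosis, solves the minimax problem. Section 4 shows how far splitting the validation data can replace knowledge of the kurtosis. Examples and remarks occupy Sections 5 and 6, and the proofs are in the Appendix.

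## 2. MOTIVATION AND BACKGROUND

### 2.1 The Assessment Problem

Let the validation data be $Y=V\beta+\epsilon$, where $V$ is $n\times p$ of rank $p$ and $1\le p<n$. A coefficient vector $\beta_0$ has been obtained from independent data and is treated as fixed. The validation residuals are
$$r=Y-V\beta_0=\mu+\epsilon,\qquad \mu=V(\beta-\beta_0).$$
Thus $\mu$ ranges over the column space $L$ of $V$. Let $P$ be the orthogonal projection onto $L$, and put $M=I-P$, $m=n-p$, and $h_i=P_{ii}$.

If future covariates have second-moment matrix $C$, the conditional integrated mean squared error of prediction is
$$\theta=\sigma^2+(\beta-\beta_0)'C(\beta-\beta_0)=\sigma^2+\mu'A\mu,\qquad A=V(V'V)^{-1}C(V'V)^{-1}V'.$$

An *error law* will mean a distribution $F$ with mean 0, variance $\sigma^2$, finite fourth moment, and more than two support points. Its skewness $\kappa=E\epsilon_i^3/\sigma^3$ and kurtosis $\gamma=E\epsilon_i^4/\sigma^4-3$ then satisfy $\gamma>\kappa^2-2$. Variances are always evaluated with the $\epsilon_i$ independent and distributed as $F$.

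Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\operatorname{dg}Q$ for the vector of diagonal elements of $Q$. For symmetric $Q$,
$$\operatorname{var}(2a'\epsilon+\epsilon'Q\epsilon)=4\sigma^2|a|^2+4\kappa\sigma^3a'\operatorname{dg}Q+\sigma^4\Psi_\gamma(Q),\tag{2.1}$$
where
$$\Psi_\gamma(Q)=2\|Q\|^2+\gamma|\operatorname{dg}Q|^2 .$$

### 2.2 Earlier Work

The form $r'Qr$ is unbiased for $\theta$ exactly when $\operatorname{tr}Q=1$ and $PQP=A$. Picard and Cook (1984, Theorems 1 and 2) proved that, for $\kappa=0$, the matrix
$$Q_0=A+(1-\operatorname{tr}A)M/m$$
gives the best such form if $C=V'V/n$ or if $\gamma=0$. They report that Picard (1981) derived the parameter-dependent optimum in general. Under exact normality, $r'Q_0r$ is best among all unbiased estimators by the Lehmann–Scheffé theorem.

Minimization over quadratic forms under nonzero kurtosis goes back to Hsu (1938), who treated $C=0$; see also Pukelsheim (1977). Locally best quadratic estimators of more general functions were studied by Kleffe (1978), Kubáček (1985), and Volaufová and Volauf (1989). Quadratic corrections for unequal variances are due to Rao (1970) and Kline, Saggio, and Sølvsten (2020). The matrix minimizations used below belong to this tradition. The contribution here is the comparison with nonquadratic estimators.

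Such comparisons have been made for estimation of $\beta$. Anderson (1962) showed that nonlinear unbiased estimators can improve on least squares. Hansen (2022) used tilted distributions to show that they cannot if unbiasedness is required under arbitrary heteroscedasticity. Pötscher and Preinerstorfer (2022) and Lei and Wooldridge (2023) observed that unbiasedness under arbitrary correlation forces linearity. The latter authors also prove Koopmann's result that unbiasedness under all uncorrelated homoscedastic errors forces a polynomial of degree at most two. Under independence there are many more unbiased estimators (compare Hoeffding 1977).

### 2.3 The Competing Estimators

Let $\mathcal T$ be the class of Borel functions $T(r)$ such that $ET=\theta$ for every $\mu\in L$ whenever the errors are independent with mean 0, a common variance, and finite fourth moments. The errors need not be identically distributed for this purpose.

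Every form considered by Picard and Cook belongs to $\mathcal T$, but the class is much larger. If the first two rows of $V$ agree, for instance, one may add $r_1-r_2$ times any bounded function of the other residuals. Section 4 uses nonpolynomial members of $\mathcal T$ to advantage. Section 5.3 shows why unbiasedness under identically distributed errors alone would not suffice.

## 3. FORMAL DEVELOPMENTS

Define two spaces of symmetric $n\times n$ matrices,
$$\mathcal Z_0=\{Z:PZP=0,\ \operatorname{tr}Z=0\},\qquad \mathcal Z_1=\{Z:ZP=0,\ \operatorname{tr}Z=0\}.$$
The unbiased quadratic forms correspond to $Q_0+\mathcal Z_0$. The orthogonal projections onto the two spaces are
$$\Pi_0X=X-PXP-\frac{\operatorname{tr}MX}{m}M,\qquad \Pi_1X=MXM-\frac{\operatorname{tr}MX}{m}M .$$
Let $D(x)$ be the diagonal matrix with diagonal $x$, and let $\circ$ denote the elementwise product. Put
$$u=\operatorname{dg}M,\quad d=\operatorname{dg}Q_0,\quad K_0=I-P\circ P-uu'/m,\quad K_1=M\circ M-uu'/m .$$
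Then $\operatorname{dg}\Pi_jD(x)=K_jx$ and $x'K_jx=\|\Pi_jD(x)\|^2$, so that $0\le K_j\le I$. For $\gamma>-2$ define
$$w_j(\gamma)=2\|Q_0\|^2+2\gamma\,d'(2I+\gamma K_j)^{-1}d,\qquad j=0,1.\tag{3.1}$$

The first result gives the least possible variance at a specified parameter point.

**Theorem 1.** Fix $\mu\in L$ and an error law. Put
$$\Gamma=\gamma I-\kappa^2M,\qquad f=2\kappa A\mu/\sigma,\qquad x=(2I+\Gamma K_0)^{-1}(\Gamma d+f),$$
and let $Q=Q_0-\Pi_0D(x)$ and $q=\operatorname{dg}Q$. Then
$$\min_{T\in\mathcal T}\operatorname{var}T=4\sigma^2|A\mu|^2+\sigma^4\{2\|Q\|^2+q'\Gamma q+2f'q\}.$$
The minimum is attained, uniquely up to a null set, by
$$\mu'A\mu+(2A\mu-\kappa\sigma Mq)'(r-\mu)+(r-\mu)'Q(r-\mu),\tag{3.2}$$
in which the specified parameter values are used as constants.

**Corollary 1.** If $\kappa=0$, the minimum is $4\sigma^2|A\mu|^2+\sigma^4w_0(\gamma)$. It is attained by $r'Q_0r$ if and only if either $\gamma=0$ or $d_i$ has the same value at all rows with $h_i<1$.

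When $C=V'V/n$ we have $Q_0=I/n$. Corollary 1 therefore contains both theorems of Picard and Cook, extends them to all of $\mathcal T$, and supplies the converse.

In general (3.2) depends on $\mu$, and a guarantee that holds for all $\mu$ is needed. Assume $\kappa=0$ from now on. No member of $\mathcal T$ avoids the term $4\sigma^2|A\mu|^2$, so estimators are compared through the *excess variance* and its worst case,
$$\mathcal E(T;\mu,F)=\frac{\operatorname{var}T-4\sigma^2|A\mu|^2}{\sigma^4},\qquad R_T(\gamma)=\sup\mathcal E(T;\mu,F).$$
The supremum is over $\mu\in L$ and all error laws with skewness 0 and kurtosis $\gamma$.

For $g>-2$ let
$$Q_g=Q_0-\Pi_1D(x_g),\qquad x_g=g(2I+gK_1)^{-1}d.\tag{3.3}$$
Let $Q_\infty=Q_0-\Pi_1D(K_1^+d)$, where $K_1^+$ is the Moore–Penrose inverse; this is the limit of $Q_g$ as $g\to\infty$. These matrices involve neither $\beta$ nor $\sigma^2$. By (2.1), the excess variance of $r'Q_gr$ equals $\Psi_\gamma(Q_g)$ at every $\mu$.

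**Theorem 2.** For every $T\in\mathcal T$ there is a single $g\in[0,\infty]$ such that
$$R_T(\gamma)\ge\Psi_\gamma(Q_g)\qquad\text{for all }\gamma\ge0 .$$
Moreover, for each $\gamma\ge0$,
$$\min_{T\in\mathcal T}R_T(\gamma)=w_1(\gamma),$$
and the minimum is attained by $r'Q_\gamma r$.

Thus any unbiased estimator is matched or improved in the worst case, at all nonnegative kurtoses at once, by one member of the family (3.3). The result is exact for every $n$, $V$, and $C$. At $\gamma=0$ the minimax form is that of Picard and Cook.

When the leverages are small, these forms are also nearly best at each parameter point.

**Corollary 2.** Suppose $h=\max h_i<1/2$, $\kappa=0$, and $\gamma\ge0$. For every $T\in\mathcal T$ and $\mu\in L$,
$$\operatorname{var}(r'Q_\gamma r)\le\Big(1+\frac{5h^2}{2-4h}\Big)\operatorname{var}T,\qquad \operatorname{var}(r'Q_\infty r)\le\Big(1+\frac{5h}{4-8h}\Big)\operatorname{var}T .$$

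Neither factor depends on $\gamma$, and the second estimator requires no knowledge of the parameters.

## 4. SPLITTING

Substituting an estimate of $\gamma$ in (3.3) will in general introduce bias, since the same residuals then determine the matrix and enter the form. A second split avoids this. The correction $Q_g-Q_0$ is written as a sum of pieces, each an unbiased estimator of zero that involves only some of the rows. The kurtosis for each piece is estimated from the other rows. Estimating nuisance quantities on a complementary sample is a familiar device (Schick 1986). What is needed here is a decomposition that loses nothing when $p$ is proportional to $n$.

Fix $c\in(0,1/2)$ and suppose $p\le(1/2-c)n$. If $n<12/c$, take $\hat T=r'Q_0r$. Otherwise let the columns of $U$ be an orthonormal basis of $L$, and put $n_0=\lfloor n/2\rfloor$.

Avron and Boutsidis (2013, Theorem 3.5) proved that, for $p<n_0\le n$, there is a set $S_0$ of at most $n_0$ rows with
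$$\lambda_{\min}(U_{S_0}'U_{S_0})\ge\frac{(1-\sqrt{p/n_0})^2}{(1+\sqrt{n/n_0})^2}.\tag{4.1}$$
Enlarge $S_0$ to exactly $n_0$ rows, which preserves (4.1). Divide the remaining rows as evenly as possible into $J=\lceil2/c\rceil$ sets $S_1,\dots,S_J$. Let $I_j$ be the diagonal indicator matrix of $S_j$, and put
$$N_j=\{I-I_0U(U'I_0U)^{-1}U'\}I_j,\qquad j=0,\dots,J .$$
For $Z\in\mathcal Z_1$ and $0\le j,k\le J$, define
$$\Lambda_{jk}Z=\tfrac12(N_jZN_k'+N_kZN_j')-\frac{\operatorname{tr}(N_jZN_k')}{n_0-p}N_0 .$$

Now use only the rows outside $S_0\cup S_j\cup S_k$. Let $H$ be the least squares residual projection for those rows, $\nu$ its rank, $e$ the corresponding residual vector, and $s^2=|e|^2/\nu$. Let $\hat\gamma_{jk}$ be the moment estimate
$$\frac{s^{-4}\sum_ie_i^4-3\sum_iH_{ii}^2}{\sum_{i,l}H_{il}^4},\tag{4.2}$$
truncated to $[c-2,1/c]$ and set to 0 if $s=0$. (For related estimates see Pukelsheim 1980.) The proposed assessment is
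$$\hat T=r'Q_0r+\sum_{j,k=0}^Jr'\{\Lambda_{jk}(Q_{\hat\gamma_{jk}}-Q_0)\}r .$$

**Theorem 3.** If $p\le(1/2-c)n$, then $\hat T\in\mathcal T$. For every $\mu\in L$ and every error law with $\kappa=0$, $c-2\le\gamma\le1/c$, and $E\epsilon_i^8\le B\sigma^8$,
$$\mathcal E(\hat T;\mu,F)\le(1+b/n)\,w_1(\gamma),$$
where $b$ depends only on $c$ and $B$.

No condition is placed on the leverages or on $C$. There is no conflict with Theorem 2, whose least favorable laws have unbounded eighth moments. When $p$ is about $n/2$ or larger, the situation changes.

**Theorem 4.** Suppose $n\le2p+1$ and every $p$ rows of $V$ are linearly independent. Let $T\in\mathcal T$ have excess variance bounded over all $\mu$ and all normal error laws. Then there is a single $Q\in Q_0+\mathcal Z_1$ such that
$$\sup_{\mu\in L}\mathcal E(T;\mu,F)\ge\Psi_\gamma(Q)$$
for every error law $F$ that has a density and zero skewness, where $\gamma$ is the kurtosis of $F$.

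Here the comparison holds law by law, and negative kurtosis is included. Section 5.2 deduces that the fraction $1/2$ in Theorem 3 is sharp.

## 5. EXAMPLES

### 5.1 Localized Assessment in a Paired Design

Let $V$ be the indicator matrix of $p$ pairs, so that $n=2p$. Suppose that prediction is wanted at the design point of the first pair. Write $s_1^2=(r_1-r_2)^2/2$ and $s^2=r'Mr/p$.

The vector $d-\mathbf 1/n$ has squared length $(1-1/p)/8$. It is constant within pairs and is an eigenvector of both $K_0$ and $K_1$ with eigenvalue $1/2$. Hence
$$r'Q_\gamma r=\frac{(r_1+r_2)^2}{4}+\frac{s^2}{2}-\frac{\gamma}{2(4+\gamma)}(s_1^2-s^2)$$
and
$$w_0(\gamma)=w_1(\gamma)=\frac{p+1+\gamma}{2p}+\frac{\gamma(1-1/p)}{2(4+\gamma)} .$$
By Corollary 1, $r'Q_\gamma r$ is best in $\mathcal T$ at every $\mu$ and every error law with zero skewness and kurtosis $\gamma$. For $Q_0$, the last term above is replaced by $\gamma(1-1/p)/8$. As $p\to\infty$ the ratio of the two excess variances tends to $(4+\gamma)^2/\{8(2+\gamma)\}$, which is unbounded in $\gamma$. Table 1 gives some exact values, rounded.

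*Table 1. Excess Variance in the Paired Design, $p=50$*

| $\gamma$ | −1.2 | 0 | 3 | 6 | 24 |
|---|---|---|---|---|---|
| $Q_0$ | .351 | .510 | .908 | 1.305 | 3.690 |
| $Q_\gamma$ | .288 | .510 | .750 | .864 | 1.170 |
| $Q_\infty$ | .988 | 1.000 | 1.030 | 1.060 | 1.240 |

### 5.2 Failure of Adaptation

In the same design, $\|Q_4-Q_0\|^2=(1-1/p)/16$. By (A.2) below, every $Q\in Q_0+\mathcal Z_1$ satisfies
$$\max_{\gamma\in\{0,4\}}\{\Psi_\gamma(Q)-w_1(\gamma)\}\ge\tfrac12\|Q_4-Q_0\|^2 .$$
As $p\to\infty$, the right side tends to $1/32$, while $w_1(0)\to1/2$ and $w_1(4)\to3/4$.

These quantities are continuous in $V$, and an arbitrarily small perturbation makes every $p$ rows independent. Fix a symmetric law $F$ with a density, kurtosis 4, and finite eighth moment. Theorem 4 shows that, for the perturbed design and large $p$, no $T\in\mathcal T$ has excess variance at most $1.04\,w_1(\gamma)$ for all $\mu$ under both the normal laws and $F$.

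Before perturbing, one may append rows that each have their own coefficient. This leaves the displayed quantities unchanged and gives the same conclusion for any limiting value of $p/n$ in $[1/2,1)$.

### 5.3 The Role of the Unbiasedness Requirement

Take two groups of three observations, with residual means $\mu_1\ne\mu_2$, and let $C=V'V/6$. Let $W$ be the difference between the two within-group third $k$ statistics. Then $EW=0$ under identically distributed errors. If six moments exist,
$$\operatorname{cov}(|r|^2,W)=2(\mu_1-\mu_2)\gamma\sigma^4 .$$
For $\gamma\ne0$, adding a suitable multiple of $W$ therefore reduces the variance of $|r|^2/6$ at this point. Corollary 1 would be false if unbiasedness were required only under identically distributed errors.

## 6. CONCLUDING REMARKS

For errors with zero skewness and nonnegative kurtosis, the worst-case choice of an estimator in $\mathcal T$ reduces to the choice of one number $g$. Nonquadratic estimators remain useful because they can learn that number under a moment bound.

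The limitation in Theorem 4 concerns estimators based on the validation residuals alone. If the estimation sample has the same error law and enough residual degrees of freedom, (4.2) can be computed from that sample and inserted in (3.3). The resulting form is conditionally unbiased for every $V$.

Theorems 2–4 retain the zero-skewness assumption of Picard and Cook. For negative kurtosis and a general design, the minimax value is shown here only to lie between $w_0(\gamma)$ and $w_1(\gamma)$.

## APPENDIX

### A.1 A Quadratic Minimization

Let $\Gamma>-2I$ be symmetric, let $f$ be a vector, and write $q=\operatorname{dg}Q$. Since $|q|\le\|Q\|$, the function
$$2\|Q\|^2+q'\Gamma q+2f'q$$
is strictly convex in $Q$. The matrix $Q_0$ is orthogonal to $\mathcal Z_j$. Thus $Q=Q_0+Z$ is the minimizer over $Q_0+\mathcal Z_j$ exactly when $2Z+\Pi_jD(\Gamma q+f)=0$.

Put $2x=\Gamma q+f$. Then $Z=-\Pi_jD(x)$, $q=d-K_jx$, and
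$$(2I+\Gamma K_j)x=\Gamma d+f.\tag{A.1}$$
The matrix in (A.1) is nonsingular, because $\Gamma K_j$ has the same eigenvalues as $K_j^{1/2}\Gamma K_j^{1/2}$, and these exceed $-2$.

For $\Gamma=\gamma I$ and $f=0$, the minimum is
$$2\|Q_0\|^2+2x'K_jx+2x'q=2\|Q_0\|^2+2x'd=w_j(\gamma).$$
In particular, $Q_\gamma$ minimizes $\Psi_\gamma$ over $Q_0+\mathcal Z_1$, and for $Z\in\mathcal Z_1$,
$$2\operatorname{tr}Q_\gamma Z+\gamma(\operatorname{dg}Q_\gamma)'\operatorname{dg}Z=0,\qquad \Psi_\gamma(Q_\gamma+Z)=w_1(\gamma)+\Psi_\gamma(Z).\tag{A.2}$$

### A.2 Proof of Theorem 1 and Corollary 1

The following lemma uses tilting, as in Hansen (2022). The tilts are chosen to keep the variances equal, and second-order terms are retained.

**Lemma 1.** Let $T\in\mathcal T$ have finite variance at $(\mu,F)$. Its $L^2$ projection onto the polynomials of degree at most two in $\epsilon$ is
$$\mu'A\mu+2a'\epsilon+\epsilon'Q\epsilon,\qquad\text{with } Pa=A\mu\ \text{ and }\ Q\in Q_0+\mathcal Z_0 .$$

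*Proof.* The statistic $T(\sigma r)/\sigma^2$ is also in $\mathcal T$, so take $\sigma=1$. The functions $1,y,y^2$ are linearly independent in $L^2(F)$. Hence there are bounded functions $\varphi_1,\varphi_2$ with
$$\int\varphi_k(y)y^l\,dF=\delta_{kl},\qquad l=0,1,2.\tag{A.3}$$
For small $v\in L$ and small real $t$, the measure
$$\{1+v_i\varphi_1+(v_i^2+t)\varphi_2\}\,dF$$
is a probability distribution with mean $v_i$, variance $1+t$, and finite fourth moment. Unbiasedness gives
$$E\Big[T(\mu+\epsilon)\prod_i\{1+v_i\varphi_1(\epsilon_i)+(v_i^2+t)\varphi_2(\epsilon_i)\}\Big]=1+t+(\mu+v)'A(\mu+v).\tag{A.4}$$
Both sides are polynomials in $(v,t)$, so (A.4) holds for all $v\in L$ and all $t$.

Bounded solutions of (A.3) are dense among its $L^2(F)$ solutions: truncate, and then correct the three moments by small multiples of fixed bounded functions. Products of independent factors converge in $L^2$ when the factors do. Thus (A.4) also holds when $\varphi_1,\varphi_2$ are the quadratic polynomials that solve (A.3).

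With this choice, write the projection as $a_0+2a'\epsilon+\epsilon'Q\epsilon$. By (A.3),
$$E\,T\varphi_1(\epsilon_i)=2a_i,\qquad E\,T\varphi_2(\epsilon_i)=Q_{ii},\qquad E\,T\varphi_1(\epsilon_i)\varphi_1(\epsilon_j)=2Q_{ij}\quad(i\ne j).$$
The coefficient of $t$ in (A.4), at $v=0$, gives $\operatorname{tr}Q=1$. At $t=0$, the terms linear and quadratic in $v$ give $a'v=\mu'Av$ and $v'Qv=v'Av$ for all $v\in L$. The constant term gives $a_0=\mu'A\mu$. ∎

Conversely, every polynomial of the form in Lemma 1, with $\epsilon$ replaced by $r-\mu$, belongs to $\mathcal T$. Projection strictly reduces the variance unless it leaves $T$ unchanged. It therefore remains to minimize (2.1) over $a=A\mu+z$ with $z\perp L$, and over $Q\in Q_0+\mathcal Z_0$.

The best $z$ is $-\kappa\sigma Mq/2$, and it contributes $-\kappa^2\sigma^4q'Mq$. The remaining problem is that of Section A.1, with $\Gamma\ge(\gamma-\kappa^2)I>-2I$. This proves Theorem 1.

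For $\kappa=0$, the form $r'Q_0r$ attains the bound exactly when $K_0x=0$. By (A.1) this means $\gamma K_0d=0$. Now $K_0d=0$ is equivalent to $\Pi_0D(d)=0$, and hence to $MD(d)=tM$ for some scalar $t$. The $i$th column of $M$ is nonzero exactly when $h_i<1$. Corollary 1 follows.

### A.3 Proof of Theorem 2

If $R_T$ is infinite on all of $[0,\infty)$, any $g$ will do. Suppose that it is finite at some point.

*Step 1: least favorable laws.* For $\gamma>0$ and large $t$, consider
$$F_t=(1-\eta)N(0,1)+\tfrac{\eta}{2}(\delta_t+\delta_{-t}).$$
The kurtosis is 0 at $\eta=0$, and at $\eta=2\gamma/t^4$ it tends to $2\gamma$ as $t\to\infty$. We may therefore choose $\eta<2\gamma/t^4$ so that the kurtosis is exactly $\gamma$. Then the variance $\sigma_t^2$ tends to 1 and $\eta t^4\to\gamma$.

Since $F_t$ dominates a multiple of $N(0,1)$, finiteness of $R_T$ at some point makes $T(\mu+\epsilon)$ square integrable under standard normal errors for every $\mu\in L$. Let $a(\mu)$ and $Q(\mu)$ be the coefficients in Lemma 1 for those errors.

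*Step 2: response to one outlier.* Fix $\mu$ and put $\theta=1+\mu'A\mu$. Let $\psi_i(y)$ be the expectation of $T(\mu+\epsilon)$ when $\epsilon_i=y$ and the other errors are standard normal.

For every finitely supported $G$ with mean 0 and variance 1, unbiasedness gives $\int\psi_i\,dG=\theta$. Any four points can be included in the support of such a $G$. Adding a small multiple of the third divided difference on those points leaves the mass, mean, and variance unchanged. Hence all third divided differences of $\psi_i$ vanish, and $\psi_i$ is a polynomial of degree at most two.

Its leading coefficient is $E\,T(\epsilon_i^2-1)/2=Q_{ii}(\mu)$, and its normal expectation is $\theta$. Therefore
$$\tfrac12\{\psi_i(t)+\psi_i(-t)\}=\theta+Q_{ii}(\mu)(t^2-1).$$

Under $F_t$, retain only the mixture components with at most one outlier. Jensen's inequality gives
$$\operatorname{var}_{F_t}T\ge(1-\eta)^n\operatorname{var}_{N(0,1)}T+\eta(1-\eta)^{n-1}\sum_i\{Q_{ii}(\mu)(t^2-1)+1-\sigma_t^2\}^2 .$$
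By Lemma 1 and (2.1), the normal variance is at least $4|A\mu|^2+4|Ma(\mu)|^2+2\|Q(\mu)\|^2$. Letting $t\to\infty$ yields
$$R_T(\gamma)\ge4|Ma(\mu)|^2+\Psi_\gamma(Q(\mu))\qquad\text{for all }\mu\in L,\ \gamma\ge0.\tag{A.5}$$
For $\gamma=0$ this follows directly from the normal law. In particular, $Ma(\mu)$ and $Q(\mu)$ are bounded on $L$.

*Step 3: averaging.* This step follows the idea of the Hunt–Stein argument. Under standard normal errors, $y\mapsto ET(y+\epsilon)$ is smooth on $\mathbb R^n$. At $\mu\in L$ its gradient is $E\,T\epsilon=2a(\mu)$ and its Hessian is $E\,T(\epsilon\epsilon'-I)=2Q(\mu)$. The derivative of $Ma(\mu)$ in a direction $v\in L$ is consequently $MQ(\mu)v$.

Let $\bar Q_\rho$ be the average of $Q(\mu)$ over a cube of side $\rho$ in $L$. For a unit vector $v$ along an edge, integration along that edge gives
$$|M\bar Q_\rho v|\le2\sup_\mu|Ma(\mu)|/\rho .$$
Let $\bar Q$ be a limit point as $\rho\to\infty$. Then $\bar Q\in Q_0+\mathcal Z_0$ and $M\bar QP=0$, so $\bar Q\in Q_0+\mathcal Z_1$. By convexity and (A.5),
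$$R_T(\gamma)\ge\Psi_\gamma(\bar Q)\qquad\text{for all }\gamma\ge0 .$$

*Step 4: reduction to the family (3.3).* For finite $g\ge0$ we have $\Psi_g(Q_g)\le\Psi_g(\bar Q)$. Dividing by $g$ and letting $g\to\infty$ gives $|\operatorname{dg}Q_\infty|\le|\operatorname{dg}\bar Q|$. By continuity there is a smallest $g\in[0,\infty]$ with $|\operatorname{dg}Q_g|\le|\operatorname{dg}\bar Q|$.

If $g=0$, then $\|Q_g\|\le\|\bar Q\|$ because $Q_0\perp\mathcal Z_1$. If $g>0$, each $g'\in[0,g)$ has $|\operatorname{dg}Q_{g'}|>|\operatorname{dg}\bar Q|$, so optimality of $Q_{g'}$ forces $\|Q_{g'}\|\le\|\bar Q\|$. Letting $g'\uparrow g$ gives $\|Q_g\|\le\|\bar Q\|$ in this case too.

Thus $\Psi_\gamma(Q_g)\le\Psi_\gamma(\bar Q)$ for every $\gamma\ge0$. The minimax assertion follows from (A.2).

### A.4 Proof of Corollary 2

Write $d=\mathbf 1/n+d_\perp$, where $d_\perp\perp\mathbf 1$. Since $K_j\mathbf 1=0$,
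$$w_j(\gamma)=2\|Q_0\|^2+\gamma/n+2\gamma\,d_\perp'(2I+\gamma K_j)^{-1}d_\perp .$$
We have $M\circ M=I-2D(\operatorname{dg}P)+P\circ P\ge(1-2h)I$, and
$$x'K_1x=\min_t\,(x-t\mathbf 1)'(M\circ M)(x-t\mathbf 1).$$
Hence $K_1\ge(1-2h)I$ on $\mathbf 1^\perp$. Together with $K_0\le I$, this gives
$$w_1(\gamma)-w_0(\gamma)\le2\gamma\Big\{\frac1{2+\gamma(1-2h)}-\frac1{2+\gamma}\Big\}|d_\perp|^2\le\frac{4h|d_\perp|^2}{1-2h}.$$
Also $\operatorname{dg}Q_\infty=\mathbf 1/n$, so
$$\Psi_\gamma(Q_\infty)-w_0(\gamma)\le2d_\perp'K_1^+d_\perp\le\frac{2|d_\perp|^2}{1-2h}.$$

It remains to bound $d_\perp$. Write $Q_0=A+kM$. Since $A=PA$, the Cauchy–Schwarz inequality gives $|\operatorname{dg}A|^2\le h\|A\|^2$. Each diagonal element of $kM$ is within $|k|h/2$ of $k(1-h/2)$, and $m\ge n/2$. Therefore
$$|d_\perp|\le\sqrt h\,\|A\|+h\|kM\|/\sqrt2,\qquad\text{so}\qquad|d_\perp|^2\le\tfrac54h\|Q_0\|^2\le\tfrac58h\,w_0(\gamma).$$
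Both inequalities now follow from Corollary 1.

### A.5 Proof of Theorem 3

Take $\sigma=1$, and let $\lesssim$ denote inequality up to a factor depending only on $c$ and $B$. Note that
$$w_1(\gamma)\ge c\|Q_0\|^2\ge c|d|^2,\qquad \Psi_\gamma(Z)\lesssim\|Z\|^2 .$$
This disposes of the case $n<12/c$.

*The decomposition.* For $n\ge12/c$ we have $n_0-p\ge cn/4$. The right side of (4.1) is thus bounded away from zero, and the operator norms of the $N_j$ are $\lesssim1$.

Direct multiplication shows that $U'N_j=0$ and that $\sum_jN_j$ is the identity on $L^\perp$. The columns of $N_j$ are supported on $S_0\cup S_j$, and $N_0$ is an orthogonal projection of rank $n_0-p$. For $Z\in\mathcal Z_1$ it follows that
$$\Lambda_{jk}Z\in\mathcal Z_1,\qquad\sum_{j,k}\Lambda_{jk}Z=Z,\qquad\|\Lambda_{jk}Z\|\lesssim\|Z\|.\tag{A.6}$$
The last bound uses $|\operatorname{tr}X|\le\sqrt n\|X\|$. Moreover, $\Lambda_{jk}Z$ involves only rows and columns in $S_0\cup S_j\cup S_k$.

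Given the observations outside that set, the $(j,k)$ term of $\hat T$ is a form with matrix in $\mathcal Z_1$. It has mean zero under any independent homoscedastic errors. Truncation of $\hat\gamma_{jk}$ ensures integrability, so $\hat T\in\mathcal T$.

*The kurtosis estimate.* The rows outside $S_0\cup S_j\cup S_k$ number at least $n/2-n/J-3$, so $\nu\ge cn/4$. By the power-mean inequality,
$$\sum_{i,l}H_{il}^4\ge\sum_iH_{ii}^4\ge\nu^4/n^3\gtrsim n .$$
Put $\Phi=\sum_ie_i^4$. Then
$$E\Phi=3\sum_iH_{ii}^2+\gamma\sum_{i,l}H_{il}^4\lesssim n,\qquad Es^2=1,\qquad\operatorname{var}s^2\lesssim1/n .$$

We claim that $\operatorname{var}\Phi\lesssim n$. Let $e^{(l)}$ and $\Phi^{(l)}$ be the values obtained on replacing $\epsilon_l$ by zero. By the Marcinkiewicz–Zygmund inequality, all $e_i$ and $e_i^{(l)}$ have eighth moments $\lesssim1$. Put $X_l=\sum_iH_{il}(e_i^{(l)})^3$, which is independent of $\epsilon_l$. Expanding $e_i=e_i^{(l)}+H_{il}\epsilon_l$ gives
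$$|\Phi-\Phi^{(l)}-4\epsilon_lX_l|+\Big|X_l-\sum_iH_{il}e_i^3\Big|\lesssim\sum_iH_{il}^2\{1+\epsilon_l^4+(e_i^{(l)})^4\}.$$
The right side has $L^2$ norm $\lesssim1$, since $\sum_iH_{il}^2\le1$. The inequality of Efron and Stein (1981) now gives
$$\operatorname{var}\Phi\le\sum_lE(\Phi-\Phi^{(l)})^2\lesssim n+E\sum_l\Big(\sum_iH_{il}e_i^3\Big)^2\le n+\sum_iEe_i^6\lesssim n .$$

On the event $s^2\ge1/2$,
$$|\hat\gamma_{jk}-\gamma|\lesssim|\Phi-E\Phi|/n+|s^2-1| .$$
The complementary event has probability $\lesssim1/n$, and the truncated error is bounded. Hence
$$E(\hat\gamma_{jk}-\gamma)^2\lesssim1/n.\tag{A.7}$$

*The variance.* By (A.6),
$$\hat T=r'Q_\gamma r+\sum_{j,k}\epsilon'Y_{jk}\epsilon,\qquad Y_{jk}=\Lambda_{jk}(Q_{\hat\gamma_{jk}}-Q_\gamma).$$
Condition on the observations that determine $\hat\gamma_{jk}$. Then $\epsilon'Y_{jk}\epsilon$ has mean zero. Because $\kappa=0$, it is uncorrelated with terms linear in the remaining errors. Its conditional covariance with $r'Q_\gamma r$ is therefore
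$$2\operatorname{tr}Q_\gamma Y_{jk}+\gamma(\operatorname{dg}Q_\gamma)'\operatorname{dg}Y_{jk},$$
which is zero by (A.2). Consequently
$$\mathcal E(\hat T;\mu,F)-w_1(\gamma)=E\Big(\sum_{j,k}\epsilon'Y_{jk}\epsilon\Big)^2\lesssim\sum_{j,k}E\|Q_{\hat\gamma_{jk}}-Q_\gamma\|^2 .$$
For $\lambda\in[0,1]$ and $g,\gamma\ge c-2$,
$$\Big|\frac g{2+g\lambda}-\frac\gamma{2+\gamma\lambda}\Big|\le\frac{2|g-\gamma|}{c^2}.$$
Diagonalizing $K_1$ gives $\|Q_g-Q_\gamma\|^2\lesssim(g-\gamma)^2|d|^2\lesssim(g-\gamma)^2w_1(\gamma)$. The theorem follows from (A.7).

### A.6 Proof of Theorem 4

Put $W=T-r'Q_0r$, an unbiased estimator of zero. For $\kappa=0$, Lemma 1 gives $\operatorname{cov}(T,2\mu'A\epsilon)=4\sigma^2|A\mu|^2$. Hence
$$\sigma^4\mathcal E(T;\mu,F)=E\{\epsilon'Q_0\epsilon-\sigma^2+W(\mu+\epsilon)\}^2,\tag{A.8}$$
both sides being infinite if $\operatorname{var}T=\infty$. By hypothesis there is thus a constant $b_0$ with $EW(\mu+\epsilon)^2\le b_0\sigma^4$ for all $\mu\in L$ and all normal error laws.

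*Step 1: differential equations.* Let $S$ be any set of $m$ coordinates, and let $\phi$ be the standard normal density. For $i\in S$, give $r_i$ the density
$$\phi(y-\mu_i)+t_i\chi_i'''(y),$$
where $\chi_i$ is smooth with compact support and $t_i$ is small. For $i\notin S$, use $\phi(y-\mu_i)$. The means are $\mu_i$ and the variances are 1, so $EW=0$. The coefficient of $\prod t_i$ gives
$$\int W(y)\prod_{i\in S}\chi_i'''(y_i)\prod_{i\notin S}\phi(y_i-\mu_i)\,dy=0 .$$
The $p$ rows outside $S$ are independent, so $(\mu_i)_{i\notin S}$ ranges over $\mathbb R^p$. Completeness of the normal location family shows that, in the sense of distributions,
$$\Big(\prod_{i\in S}\partial_i^3\Big)W=0\qquad\text{whenever }|S|=m.\tag{A.9}$$

*Step 2: an invariant limit.* Let $W_\rho(y)$ be the average of $W(y+\mu)$ over a cube of side $\rho$ in $L$. These functions are bounded in $L^2$ of the standard normal distribution. Let $\bar W$ be a weak limit along a sequence $\rho\to\infty$.

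The limit has normal mean zero and satisfies (A.9). It is invariant under translation by each $v\in L$, because the cube and its translate differ on a fraction $O(1/\rho)$ of their volume.

For every polynomial $\xi$ and every $F$ with a density,
$$E\{\xi(\epsilon)+\bar W(\epsilon)\}^2\le\sup_{\mu\in L}E\{\xi(\epsilon)+W(\mu+\epsilon)\}^2.\tag{A.10}$$
To see this, note that the bound holds for each $W_\rho$ by Jensen's inequality. Restrict the joint density to a ball and truncate its height, use weak lower semicontinuity, and remove the truncations by monotone convergence.

Taking $\xi=0$ gives $E\bar W(\epsilon)^2\le b_0\sigma^4$ under every normal law. In particular, the integral of $\bar W^2$ over a ball grows at most polynomially in the radius, so $\bar W$ is a tempered distribution.

*Step 3: the limit is quadratic.* By invariance, the Fourier transform of $\bar W$ is supported in $L^\perp$. By (A.9), it is supported on vectors having fewer than $m$ nonzero coordinates. A nonzero vector in $L^\perp$ is a linear dependence among the rows of $V$, so it has at least $p+1\ge m$ nonzero coordinates. The support is therefore contained in $\{0\}$, and $\bar W$ is a polynomial.

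The bound $b_0\sigma^4$, applied as $\sigma\to0$ and as $\sigma\to\infty$, excludes every homogeneous component of degree other than two. Thus $\bar W(y)=y'Zy$. Invariance gives $ZP=0$, and the zero mean gives $\operatorname{tr}Z=0$.

Put $Q=Q_0+Z$ and take $\xi=\epsilon'Q_0\epsilon-\sigma^2$ in (A.10). The left side is $\sigma^4\Psi_\gamma(Q)$, and (A.8) completes the proof.

## REFERENCES

ANDERSON, T.W. (1962), "Least Squares and Best Unbiased Estimates," *Annals of Mathematical Statistics*, 33, 266–272.

AVRON, H., and BOUTSIDIS, C. (2013), "Faster Subset Selection for Matrices and Applications," *SIAM Journal on Matrix Analysis and Applications*, 34, 1464–1499.

EFRON, B., and STEIN, C. (1981), "The Jackknife Estimate of Variance," *Annals of Statistics*, 9, 586–596.

HANSEN, B.E. (2022), "A Modern Gauss–Markov Theorem," *Econometrica*, 90, 1283–1294.

HOEFFDING, W. (1977), "Some Incomplete and Boundedly Complete Families of Distributions," *Annals of Statistics*, 5, 278–291.

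HSU, P.L. (1938), "On the Best Unbiased Quadratic Estimate of the Variance," *Statistical Research Memoirs*, 2, 91–104.

KLEFFE, J. (1978), "Simultaneous Estimation of Expectation and Covariance Matrix in Linear Models," *Mathematische Operationsforschung und Statistik, Series Statistics*, 9, 443–478.

KLINE, P., SAGGIO, R., and SØLVSTEN, M. (2020), "Leave-Out Estimation of Variance Components," *Econometrica*, 88, 1859–1898.

KUBÁČEK, L. (1985), "Locally Best Quadratic Estimators," *Mathematica Slovaca*, 35, 393–408.

LEI, L., and WOOLDRIDGE, J. (2023), "What Estimators Are Unbiased for Linear Models?" arXiv:2212.14185.

PICARD, R.R. (1981), "On Assessment of the Predictive Ability of Linear Regression Models," Ph.D. dissertation, University of Minnesota.

PICARD, R.R., and COOK, R.D. (1984), "Cross-Validation of Regression Models," *Journal of the American Statistical Association*, 79, 575–583.

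PÖTSCHER, B.M., and PREINERSTORFER, D. (2022), "A Modern Gauss-Markov Theorem? Really?" arXiv:2203.01425.

PUKELSHEIM, F. (1977), "On Hsu's Model in Regression Analysis," *Mathematische Operationsforschung und Statistik, Series Statistics*, 8, 323–331.

——— (1980), "Multilinear Estimation of Skewness and Kurtosis in Linear Models," *Metrika*, 27, 103–113.

RAO, C.R. (1970), "Estimation of Heteroscedastic Variances in Linear Models," *Journal of the American Statistical Association*, 65, 161–172.

SCHICK, A. (1986), "On Asymptotically Efficient Estimation in Semiparametric Models," *Annals of Statistics*, 14, 1139–1151.

VOLAUFOVÁ, J., and VOLAUF, P. (1989), "Estimation of a Quadratic Function of the Parameter of the Mean in a Linear Model," *Aplikace Matematiky*, 34, 155–160.
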